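\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Price of Anonymity in Dynamic Pricing for Online Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Anonymity in Dynamic Pricing}
\institute{}
\maketitle

\begin{abstract}
We study dynamic pricing for online set cover when the server knows the set system and sees which set is bought, but does not see which element the buyer requested. Bender et al.\ asked whether hiding the client's identity makes any dynamic pricing problem harder. We show that it does, and we determine by how much. With $n$ elements and polynomially many sets, the optimal competitive ratio is $\tilde\Theta(n^{1/3})$ for randomized algorithms against an oblivious adversary and $\tilde\Theta(n^{1/2})$ for deterministic algorithms. It is polylogarithmic when identities are revealed. More generally, if each buyer truthfully reports $b\le\log_2 n$ bits after its purchase, the two ratios are $\tilde\Theta((n/2^b)^{1/3})$ and $\tilde\Theta((n/2^b)^{1/2})$. The upper bounds allow arbitrary positive costs, and the lower bounds hold for unit costs. The randomized algorithm uses the noise in its own prices to estimate the hidden request.
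\end{abstract}

\section{Introduction}
A server that posts prices does not have to ask its clients what they need. Each client looks at the prices and takes the resource it likes best. This is a main attraction of dynamic pricing, but it is partly lost if the server must learn each client's private request afterwards in order to compute the next prices.

Bender, Desai, He, Thompson and Upreti \cite{bender2024} brought dynamic pricing to online set cover. Their algorithm needs to know which element caused each purchase. They closed by asking whether there is any problem that becomes provably harder when this information is withheld. We show that set cover itself is such a problem. We then find, up to logarithmic factors, the whole trade-off between what the clients reveal and the competitive ratio.

\subsection{Problem Statement}
The server knows a universe $X$ and a family $\cS$ of subsets that covers $X$. Each set $S$ has a cost $c_S>0$. We write $\cS_\eta=\{S\in\cS\mid \eta\in S\}$ and use the parameters
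\[
n=|X|,\qquad m=|\cS|,\qquad f=\max_\eta|\cS_\eta|,\qquad \Delta=\max_S|S|.
\]
The problem is trivial if $n=1$ or $f=1$, so in upper bounds we assume $n,f\ge2$.

\begin{definition}[$B$-Message Pricing Algorithm]
Let $B\ge1$ be an integer. Initially and after each purchase, the algorithm posts prices $\pi(S)=c_S+\rho(S)$ with surcharges $\rho(S)\ge0$, together with a message rule $\sigma:\cS\times X\to\{0,\dots,B-1\}$. A request for an element that lies in a purchased set has no effect and is not observed. A client with any other request $\eta$ buys
\[
T=\argmin_{S\in\cS_\eta}\pi(S),
\]
with ties broken by a fixed order. The algorithm observes only $T$ and $\sigma(T,\eta)$. When $B=1$ we call the algorithm \textbf{anonymous}.
\end{definition}

The case $B=n$ is the model of \cite{bender2024}. We assume that clients follow the message rule. A message is sent after the purchase, so it affects neither what the client gets nor what it pays.

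The cost of an algorithm is the sum of $c_S$ over the purchased sets, and $\Opt$ is the least cost of a cover of the requested elements. An algorithm is $R$-competitive on a set system if its expected cost is at most $R\cdot\Opt$ for every request sequence fixed in advance. Thus the adversary is oblivious.

Throughout, $L=\ln(n+1)$ and $u_+=\max(u,0)$. For $y\in\mathbb{R}^{\cS}$ we write $y(\eta)=\sum_{S\in\cS_\eta}y_S$ and $c\cdot y=\sum_S c_Sy_S$. The notation $\tilde\Theta$ hides factors polylogarithmic in $mn$.

\subsection{Related Work}
\subsubsection{Online Set Cover}
Alon et al.\ \cite{alon2009} gave a deterministic $O(\log m\log n)$-competitive algorithm. We use their plan of growing a fractional solution multiplicatively and rounding it with a potential function; see also \cite{buchbinder2009}. Doron-Arad and Naor \cite{doronarad2026} proved an $\Omega(\sqrt m)$ lower bound for randomized algorithms that see every request. Their instances have exponentially many elements. Our lower bounds hold on instances where $n$ and $m$ are polynomially related, so that seeing the requests would give a polylogarithmic ratio.

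In universal set cover, each element is assigned to a set before any request arrives. Jia et al.\ \cite{jia2005} proved an upper bound of $O(\sqrt{n\log n})$ and a lower bound of $\Omega(\sqrt n)$ for this problem. Their assignment sends each element to the first set containing it in a greedy order, so static prices implement it. To our knowledge, this was the best bound in terms of $n$ available to an anonymous server, even with polynomially many sets. Our preprocessing is inspired by the use of greedy orders there and in \cite{grandoni2013}. In terms of $f$, Pitt's randomized rule \cite{pitt1985} gives an anonymous $f$-competitive algorithm, which we reproduce as Lemma~\ref{lem:pitt}.

\subsubsection{Dynamic Pricing}
Three papers are especially close to ours.
\begin{itemize}
\item \textbf{Observable history:} Cohen et al.\ \cite{cohen2015} gave pricing schemes for task systems, $k$-server and metric matching. They proposed comparing schemes by the information they observe as well as by their competitive ratio.
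\item \textbf{Makespan:} Feldman, Fiat and Roytman \cite{feldman2017} separated pricing from unrestricted online algorithms on unrelated machines. Our separation is between two kinds of pricing algorithms.
\item \textbf{Set cover:} Bender et al.\ \cite{bender2024} characterized the algorithms that prices can mimic exactly. With $B=n$, they obtained the ratio $f$, which is optimal for deterministic algorithms as a function of $f$.
\end{itemize}

\subsubsection{Learning from Partial Feedback}
Our estimator is related to the least-squares estimators of linear bandits \cite{dani2007}, and adding a variance bonus to such an estimate is an idea from \cite{bartlett2008}. Our randomized lower bound follows the outline of Shamir's hide-and-seek bounds \cite{shamir2014}, in which a short message says little about a typical coordinate of a product distribution. We need a version of this for a universe of only polynomial size, and the error term caused by the small universe determines the exponent.

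\subsection{Our Results}
The main theorem determines the randomized ratio in all the parameters at once, up to logarithmic factors. Let
\[
W=\min\Big\{f,\ \sqrt m,\ \sqrt{\Delta/B},\ \sqrt[3]{n/B}\Big\}.
\]

\begin{theorem}\label{thm:rand}
\textup{(a)} Every set system has a randomized $B$-message algorithm that is $O((1+W)\log f\log n)$-competitive against an oblivious adversary.

\textup{(b)} For all integers $n,m,f,\Delta\ge2$ and $B\ge1$, there is a unit-cost set system with parameters at most $n,m,f,\Delta$ on which every randomized $B$-message algorithm has competitive ratio $\Omega(W/\log n)$.
\end{theorem}

\begin{theorem}\label{thm:det}
\textup{(a)} Every set system has a deterministic $B$-message algorithm with competitive ratio $O\big(\sqrt{(n/B)\log f\log n}+\log f\log n\big)$.

\textup{(b)} For all integers $n\ge2$ and $B\ge1$, there is a unit-cost set system with at most $n$ elements and at most $n$ sets on which every deterministic $B$-message algorithm has competitive ratio $\Omega(\sqrt{n/B}/\log n)$.
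\end{theorem}

The algorithms need no estimate of $\Opt$. They take polynomial time per purchase, given exact real arithmetic and exponential samples. The lower bounds allow unlimited computation. For polynomially many sets, the worst-case ratios are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|@{\hspace{.7em}}c@{\hspace{.7em}}|@{\hspace{.7em}}c}
The server uses & Deterministic & Randomized\\\hline
no feedback (\cite{jia2005} and Lemma~\ref{lem:unresp}) & $\tilde\Theta(n^{1/2})$ & $\tilde\Theta(n^{1/2})$\\
the purchased set & $\tilde\Theta(n^{1/2})$ & $\tilde\Theta(n^{1/3})$\\
the purchased set and $b\le\log_2n$ bits\ & $\tilde\Theta((n/2^b)^{1/2})$ & $\tilde\Theta((n/2^b)^{1/3})$\\
the buyer's identity & $O(\log^2n)$ & $O(\log^2n)$
\end{tabular}
\end{center}

The second and fourth rows answer the question of \cite{bender2024}. The third row shows that a polylogarithmic ratio requires $\log_2n-O(\log\log n)$ bits per buyer, which is almost the entire identity. The gap also appears in terms of frequency. With $n=f^3$ and $m=\Delta=f^2$, anonymous algorithms have ratio $\Omega(f/\log f)$, while identities allow $O(\log^2f)$. The endpoint $B=n$ of Theorem~\ref{thm:det}, which serves as our benchmark, also supplies the $O(\log m\log n)$ pricing algorithm sought in \cite{bender2024}.

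Section~\ref{sec:unresp} shows that randomness without feedback cannot beat $\sqrt n$. Section~\ref{sec:frame} reduces pricing to the design of a weight update, and Section~\ref{sec:update} builds such updates from what the server observes. Section~\ref{sec:lower} proves the lower bounds.

\section{Performance of Unresponsive Prices}\label{sec:unresp}
Call an algorithm \textbf{unresponsive} if it draws a sequence of price vectors $\pi_1,\pi_2,\dots$ in advance and moves to the next one after each purchase. Static prices and Pitt's rule are both of this kind.

\begin{lemma}\label{lem:unresp}
For infinitely many $n$, there is a unit-cost set system with $m=n$ on which every randomized unresponsive algorithm has ratio at least $\sqrt n/2$.
\end{lemma}

\begin{proof}
Take the points and lines of a projective plane of order $q$, so that $n=m=q^2+q+1$. Choose a line $\ell$ uniformly and request its points $\eta_1,\dots,\eta_{q+1}$ in uniformly random order. Then $\Opt=1$.

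Let $A_t$ be the event that $\eta_t$ would choose $\ell$ under $\pi_t$. Given $\eta_t$ and $\pi_t$, the line $\ell$ is uniform among the $q+1$ lines through $\eta_t$, so $\Pr[A_t]=1/(q+1)$. Every other line meets $\ell$ only once. Hence, if none of $A_1,\dots,A_{t-1}$ occurs, each of the first $t$ requests causes a purchase. The expected cost is therefore at least $\sum_{t=1}^{q+1}\big(1-\frac{t-1}{q+1}\big)=\frac{q+2}{2}\ge\frac{\sqrt n}{2}$.\qed
\end{proof}

To do better, an anonymous server has to learn from the purchases it sees.

\section{From Weight Updates to Prices}\label{sec:frame}
Only the order of the prices matters to a client. We therefore assign each set a \textbf{score} $\psi(S)\ge0$ and post $\pi(S)=\psi(S)+\max_Rc_R$, as in \cite{bender2024}. All surcharges are then nonnegative. The scores are built from two tools.

The first tool limits the number of elements that could explain a purchase. Run the offline greedy algorithm \cite{chvatal1979} on all of $X$. At step $i$ it selects a set $G_i$ of least cost per newly covered element, and we call this ratio $p_i$.

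\begin{definition}[Caps]
Given $\lambda>0$, let $\bar c_{G_i}=\min(c_{G_i},\lambda p_i)$, and let $\bar c_S=c_S$ for all other sets. For $\eta\in X$, let $\kappa(\eta)=\min_{S\in\cS_\eta}\bar c_S$.
\end{definition}

\begin{lemma}\label{lem:caps}
Let $\tau>0$.
\begin{enumerate}
\item[\textup{(a)}] Each set $T$ contains at most $\lambda c_T/\tau$ elements $\xi$ with $\kappa(\xi)\ge\tau$.
\item[\textup{(b)}] The sets with $\bar c_S<c_S$ and $\bar c_S\le\tau$ have total cost at most $n\tau/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $A$ be the set of these elements and suppose it is nonempty. Let $G_i$ be the first greedy set that meets $A$. Then $\lambda p_i\ge\bar c_{G_i}\ge\tau$. At step $i$, the set $T$ would have covered at least $|A|$ new elements, so $p_i\le c_T/|A|$. The two inequalities give (a).

Each set in (b) is some $G_i$ with $p_i\le\tau/\lambda$. Its cost is $p_i$ times the number of elements it newly covers, and these numbers sum to at most $n$.\qed
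\end{proof}

The second tool is online rounding. It is a variant of the method of \cite{alon2009}, and we include a proof for the form we need.

\begin{lemma}\label{lem:round}
Suppose a vector $z\in\mathbb{R}_{\ge0}^{\cS}$ starts at $0$ and increases online. One can deterministically maintain a growing family $\cF\subseteq\cS$ that covers every $\xi$ with $z(\xi)\ge1$ and has total cost $c(\cF)\le16L\,(c\cdot z)$.
\end{lemma}

\begin{proof}
First suppose we know $\alpha>0$ with $c\cdot z\le\alpha/2$ throughout. The potential
\[
\Phi=c(\cF)+\alpha\ln\Big(1+\sum_{\xi\notin\bigcup\cF}e^{2Lz(\xi)}\Big)
\]
starts at $\alpha L$. Raise one coordinate at a time. When $z_S$ rises by $\delta$, either add $S$ to $\cF$ or do not, whichever leaves $\Phi$ smaller.

Suppose we instead added $S$ with probability $1-e^{-2L\delta}$. The sum inside the logarithm would be unchanged in expectation, and $c(\cF)$ would grow by at most $2L\delta c_S$ in expectation. By Jensen's inequality, the better choice raises $\Phi$ by at most $2L\delta c_S$. So always $\Phi\le\alpha L+2L(c\cdot z)\le2\alpha L$. This gives $c(\cF)\le2\alpha L$, and it gives $z(\xi)<1$ for every uncovered $\xi$.

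In general, keep $\cF$ empty while $z=0$. After that, let $\alpha$ be the least number $2^j$, $j\in\mathbb{Z}$, that is at least $2(c\cdot z)$. Whenever $\alpha$ changes, start a new copy of the procedure and raise its vector from $0$ to the current $z$. The union of the families of all copies costs at most $4\alpha L\le16L(c\cdot z)$.\qed
\end{proof}

We use one message rule for the entire run. List the elements of each set $T$ in nonincreasing order of $\kappa$, and let $\sigma(T,\eta)$ be the position of $\eta$ in this list modulo $B$.

\begin{definition}[\textsc{ClockPrice}]\label{def:alg}
\upshape Start with $x_S=1/f$ and $z_S=0$ for all $S$, and with $\cF=\emptyset$. Repeat the following round.
\begin{enumerate}
\item For every $S\in\cS$, independently draw an exponential variable $Z_S$ of rate $r_S=x_S/c_S$, called its \emph{clock}. In the deterministic version, put $Z_S=\infty$.
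\item Give score $0$ to the sets of $\cF$, and score $\min(\bar c_S,Z_S)$ to every other set $S$.
\item Wait until a set $T$ is bought with a message $j$. If $T\in\cF$, end the round.
\item Otherwise call the round \emph{paid}. Let $\tau=\psi(T)$ and form the set of \emph{candidates}
\[
Q=\{\xi\in T\mid \kappa(\xi)\ge\tau,\ \sigma(T,\xi)=j,\ \xi\notin\textstyle\bigcup\cF\}.
\]
\item Obtain numbers $Y_S$ from an update rule and set $x_S\leftarrow x_Se^{Y_S}$ for all $S$.
\item Set $z_S\leftarrow\max\big\{z_S,(\sqrt{x_S}-1/\sqrt f)_+^2\big\}$ for all $S$. Extend $\cF$ by Lemma~\ref{lem:round}.
\end{enumerate}
\end{definition}

The server does not buy the sets of $\cF$. It only offers them at the lowest price. The weights $x_S$ can go down as well as up, which is why we round $z$ and not $x$.

We record some facts about a round. Since $x_S\le2/f+2z_S$, Lemma~\ref{lem:round} shows that between rounds
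\begin{equation}\label{eq:light}
x(\xi)<4\qquad\text{for every }\xi\notin\textstyle\bigcup\cF.
\end{equation}
Clocks are positive almost surely, so a round is paid exactly when its buyer's request $\eta$ lies outside $\bigcup\cF$. In that case
\begin{equation}\label{eq:tau}
\tau=\min\Big(\kappa(\eta),\min_{S\in\cS_\eta}Z_S\Big).
\end{equation}
Hence $\eta\in Q$, and $\tau\le c_S$ for all $S\in\cS_\eta$. The elements of $T$ with $\kappa(\xi)\ge\tau$ form a prefix of the list of $T$. By Lemma~\ref{lem:caps}(a), this prefix has length at most $\min(\lambda c_T/\tau,\Delta)$. The messages split it evenly and $\tau\le c_T$, so
\begin{equation}\label{eq:cand}
\tau|Q|\le\tau+\frac{\min(\lambda,\Delta)}{B}\,c_T.
\end{equation}

Fix the request sequence. There are at most $m$ purchases, and we pad the run with idle rounds so that it has exactly $m$ rounds. In rounds that are not paid, put $\tau=0$ and $Y_S=0$. Let $\cH_t$ be the history of all clocks before round $t$. It determines the next uncovered request $\eta$ and whether round $t$ is paid.

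In a paid round, let $\E'$ and $\Var'$ denote expectation and variance conditioned on $\cH_t$ and on the current clocks of the sets in $\cS_\eta$. This conditioning fixes $T$, $\tau$ and $Q$. \emph{The clocks of the sets outside $\cS_\eta$ remain independent exponentials.}

\begin{definition}[Valid Update]
An update rule is \textbf{valid with rate} $\varepsilon\in(0,1/2]$ if, in every paid round,
\begin{align}
&|Y_S|\le3\quad\text{and}\quad \E'Y_S\ge\frac{\varepsilon\tau}{c_S}\,\mathbf 1[\eta\in S]\quad\text{for all }S,\label{eq:U1}\\
&\sum_Sc_Sx_S\big(\E'e^{Y_S}-1\big)\le19\varepsilon\tau+\frac{14c_T}{L}.\label{eq:U2}
\end{align}
\end{definition}

Condition \eqref{eq:U1} says that the sets containing the hidden request gain weight. Condition \eqref{eq:U2} limits the total weight added to achieve this.

\begin{lemma}\label{lem:frame}
With an update rule that is valid with rate $\varepsilon$, either version of \textsc{ClockPrice} has competitive ratio
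\[
O\Big(\frac n\lambda+\frac{\log f}{\varepsilon}+\log f\log n\Big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the sum of $\tau$ over all rounds, and let $P$ be the total cost of the purchases in paid rounds. The algorithm's cost is at most $P+c(\cF)$, with $\cF$ taken at the end. We bound $\Gamma$, $P$ and $c(\cF)$ in turn.

\emph{The scores.} Fix $S$. Let $t^*$ be the first round that ends with $x_S\ge4$, or $m$ if there is none. After round $t^*$ we have $x_S\le4e^3$. By \eqref{eq:light}, no later paid round has its request in $S$. The event $\{t\le t^*\}$ is determined by $\cH_t$, so \eqref{eq:U1} gives
\[
\ln(4e^3f)\ \ge\ \E\sum_{t\le t^*}Y_{S,t}\ \ge\ \frac{\varepsilon}{c_S}\,\E\sum_{t:\,\eta_t\in S}\tau_t.
\]
Multiplying by $c_S/\varepsilon$ and summing over an optimal cover yields
\begin{equation}\label{eq:Gamma}
\E\Gamma\le\varepsilon^{-1}\ln(4e^3f)\,\Opt.
\end{equation}

\emph{The paid purchases.} Each paid round has $\tau=Z_T$, or $\tau=c_T$, or $\tau=\bar c_T<c_T$. The first case occurs only in the randomized version. There, by \eqref{eq:tau}, each $S\in\cS_\eta$ satisfies
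\[
\Pr[T=S,\ \tau=Z_S\mid\cH_t]=\int_0^{\kappa(\eta)}r_Se^{-r(\eta)y}\,dy=r_S\,\E[\tau\mid\cH_t].
\]
So the first case has conditional expected cost $x(\eta)\E[\tau\mid\cH_t]\le4\E[\tau\mid\cH_t]$. Purchases in the second case cost at most $\Gamma$ in total. In the third case $\bar c_T=\tau\le\Opt$, because an optimal cover includes a set of $\cS_\eta$. No set is bought twice, so Lemma~\ref{lem:caps}(b) bounds the total cost of this case by $n\,\Opt/\lambda$. Therefore
\begin{equation}\label{eq:P}
\E P\le5\,\E\Gamma+(n/\lambda)\,\Opt.
\end{equation}

\emph{The family $\cF$.} By \eqref{eq:U1} and Jensen's inequality, $\E[e^{Y_S/2}\mid\cH_t]\ge1$. Thus $\sqrt{x_S}$ is a submartingale, and so is $(\sqrt{x_S}-1/\sqrt f)_+$. Doob's inequality states that $\E\max_{t\le m}M_t^2\le4\E M_m^2$ for a nonnegative submartingale $M$. For the final values of $z_S$ and $x_S$ it gives
\[
\E z_S\le4\,\E\big(\sqrt{x_S}-1/\sqrt f\big)^2\le4\big(\E x_S-1/f\big),
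\]
where the last step uses $\E\sqrt{x_S}\ge1/\sqrt f$. Summing \eqref{eq:U2} over the rounds gives
\[
\sum_Sc_S\big(\E x_S-1/f\big)\le19\varepsilon\,\E\Gamma+14\,\E P/L.
\]
By Lemma~\ref{lem:round}, $\E c(\cF)\le64\,(19\varepsilon L\,\E\Gamma+14\,\E P)$. Together with \eqref{eq:Gamma} and \eqref{eq:P}, this proves the lemma.\qed
\end{proof}

\section{Nearly Optimal Update Rules}\label{sec:update}
The simplest rule treats every candidate as though it had been requested.

\begin{lemma}\label{lem:detupdate}
Let $D=\lambda/B$ and $\varepsilon=\min\{1/2,\,1/(DL)\}$. Put $Y_S=\varepsilon\tau/c_S$ if $S\cap Q\ne\emptyset$, and $Y_S=0$ otherwise. This rule is valid with rate $\varepsilon$.
\end{lemma}

\begin{proof}
If $S$ contains a candidate $\xi$, then $\tau\le\kappa(\xi)\le c_S$. Hence $0\le Y_S\le1/2$ for all $S$. As $\eta\in Q$, condition \eqref{eq:U1} holds. Using $e^{Y_S}-1\le2Y_S$, then \eqref{eq:light} and \eqref{eq:cand}, we get
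\[
\sum_Sc_Sx_S(e^{Y_S}-1)\le2\varepsilon\tau\sum_{\xi\in Q}x(\xi)\le8\varepsilon\tau|Q|\le8\varepsilon\tau+8c_T/L.
\]
This implies \eqref{eq:U2}.\qed
\end{proof}

With random prices, the rate can be raised from about $1/D$ to about $1/\sqrt D$. A purchase at score $\tau$ shows that no set containing the request has a clock below $\tau$. So each clock is a weak test of whether its set contains the request. Together the tests have noise in up to $m$ directions. The signal, however, lies in a known space of dimension at most $|Q|$, and projecting onto that space discards the noise in all other directions.

For $\xi\in X$, let $a^\xi\in\{0,1\}^{\cS}$ be the incidence vector, with $a^\xi_S=\mathbf 1[\xi\in S]$. Let $\clip(u)$ be the point of $[-1,1]$ nearest to $u$.

\begin{definition}[\textsc{Project}]
\upshape In a paid round of randomized \textsc{ClockPrice}:
\begin{enumerate}
\item For every $S\in\cS$, compute $h_S=\min(Z_S,\tau)-\mathbf 1[Z_S<\tau]/r_S$.
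\item Give $\mathbb{R}^{\cS}$ the inner product $\langle y,y'\rangle=\sum_Sr_Sy_Sy'_S$. Find an orthonormal basis $b^1,\dots,b^d$ of $V=\mathrm{span}\{a^\xi\mid\xi\in Q\}$.
\item Compute the projection $g=\sum_i\langle h,b^i\rangle b^i$ and the numbers $\ell_S=\sum_i(b^i_S)^2$.
\item Let $u_S=\varepsilon g_S/c_S$ and $v_S=\varepsilon^2\tau\ell_S/c_S^2$. Return $Y_S=\clip(u_S)+\min(v_S,2)$.
\end{enumerate}
\end{definition}

None of these steps uses $\eta$. The server could rule out more candidates by looking at the other clocks. We do not do so, because the next proof needs $V$ to be fixed under $\E'$.

\begin{lemma}\label{lem:est}
In a paid round with request $\eta$, we have $\E'g=\tau a^\eta$ and $\Var'g_S\le\tau\ell_S$ for all $S$. Moreover, $\sum_Sr_S\ell_S=d$.
\end{lemma}

\begin{proof}
If $S\in\cS_\eta$, then $Z_S\ge\tau$ by \eqref{eq:tau}, so $h_S=\tau$. If $S\notin\cS_\eta$, then $Z_S$ is still exponential of rate $r=r_S$ under $\E'$, while $\tau$ is a constant. Hence
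\begin{align*}
\E'h_S&=\int_0^\tau\Big(y-\frac1r\Big)re^{-ry}\,dy+\tau e^{-r\tau}=0,\\
\E'h_S^2&=\int_0^\tau\Big(y-\frac1r\Big)^2re^{-ry}\,dy+\tau^2e^{-r\tau}=\frac{1-e^{-r\tau}}{r^2}\le\frac\tau r.
\end{align*}
So $\E'h=\tau a^\eta$, and the coordinates of $h$ are conditionally independent with $\Var'h_S\le\tau/r_S$. The space $V$ is fixed under $\E'$ and contains $a^\eta$. Projection onto $V$ is linear and fixes $a^\eta$, so $\E'g=\tau a^\eta$.

Next, $g_S=\langle h,w\rangle$ for $w=\sum_ib^i_Sb^i$, and $\langle w,w\rangle=\ell_S$. By independence,
\[
\Var'g_S=\sum_{R\in\cS}r_R^2w_R^2\Var'h_R\le\tau\sum_{R\in\cS}r_Rw_R^2=\tau\ell_S.
\]
Finally, $\sum_Sr_S\ell_S=\sum_i\langle b^i,b^i\rangle=d$.\qed
\end{proof}

\begin{lemma}\label{lem:randupdate}
Let $D=\min\{\lambda/B,\,\Delta/B,\,m\}$ and $\varepsilon=\min\{1/2,\,1/\sqrt{DL}\}$. Then \textsc{Project} is valid with rate $\varepsilon$.
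\end{lemma}

\begin{proof}
Fix $S$ and drop it from the subscripts of $u$, $v$ and $Y$. By Lemma~\ref{lem:est}, $u$ has mean $\mu=\varepsilon\tau a^\eta_S/c_S$ and variance at most $v$, and $v$ is fixed under $\E'$. Since $\tau\le c_S$ whenever $\eta\in S$, we have $0\le\mu\le1/2$. Therefore
\[
|\clip(u)-u|=(|u|-1)_+\le\big(|u-\mu|-\tfrac12\big)_+\le\tfrac12(u-\mu)^2,
\]
and so $|\E'\clip(u)-\mu|\le v/2$.

Clearly $|Y|\le3$. If $v\le2$, then $\E'Y\ge\mu-v/2+v\ge\mu$. If $v>2$, then $Y\ge1\ge\mu$. This proves \eqref{eq:U1}.

For \eqref{eq:U2}, note that $\E'Y\le\mu+3v/2$. Also $Y^2\le2u^2+4v$, which gives $\E'Y^2\le2\mu^2+6v\le\mu+6v$. The inequality $e^y\le1+y+2y^2$ holds for $y\le3$, so
\[
\E'e^Y-1\le3\mu+14v.
\]
Multiply by $c_Sx_S$ and sum over $S$. Since $c_Sx_Sv_S=\varepsilon^2\tau r_S\ell_S$, Lemma~\ref{lem:est} gives
\[
\sum_Sc_Sx_S\big(\E'e^{Y_S}-1\big)\le3\varepsilon\tau\,x(\eta)+14\varepsilon^2\tau d.
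\]
We have $x(\eta)<4$ by \eqref{eq:light}. Since $d\le\min(|Q|,m)$ and $\tau\le c_T$, inequality \eqref{eq:cand} gives $\tau d\le\tau+Dc_T$. The right side is thus at most $12\varepsilon\tau+7\varepsilon\tau+14c_T/L$.\qed
\end{proof}

The remaining term of $W$ comes from a known algorithm.

\begin{lemma}[After Pitt \cite{pitt1985}]\label{lem:pitt}
Drawing each score independently from an exponential distribution of rate $1/c_S$, afresh after each purchase, is anonymous and $f$-competitive.
\end{lemma}

\begin{proof}
Condition on the history before a purchase with request $\eta$, and let $y=(\sum_{S\in\cS_\eta}1/c_S)^{-1}$. Each $S\in\cS_\eta$ is bought with probability $y/c_S$. The purchase has expected cost at most $fy$, and the expected amount spent on sets of a fixed optimal cover is at least $y$. Over the whole run, at most $\Opt$ is spent on those sets.\qed
\end{proof}

\begin{proof}[of Theorems \ref{thm:rand}(a) and \ref{thm:det}(a)]
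By Lemmas~\ref{lem:frame} and~\ref{lem:randupdate}, the randomized version has ratio
\[
O\Big(n/\lambda+\log f\sqrt{L\min\{\lambda/B,\Delta/B,m\}}+\log f\log n\Big).
\]
Taking $\lambda=n/R$ with $R=(nL\ln^2f/B)^{1/3}$ makes this
\[
O\big((n/B)^{1/3}\log^{2/3}f\,\log^{1/3}n+\log f\log n\big).
\]
Taking $\lambda=n$ handles the terms $\sqrt{\Delta/B}$ and $\sqrt m$ of $W$, and Lemma~\ref{lem:pitt} handles the term $f$. The server knows the parameters and runs the algorithm with the best bound.

By Lemmas~\ref{lem:frame} and~\ref{lem:detupdate}, the deterministic version has ratio $O(n/\lambda+(1+\lambda/B)\log f\log n)$. Take $\lambda=n/R$ with $R=(nL\ln f/B)^{1/2}$.\qed
\end{proof}

\section{Nearly Matching Lower Bounds}\label{sec:lower}
Both lower bounds use a union of random partitions. The server knows the set system and can tailor its prices and message rules to it. We therefore need properties that hold for all subsets of the universe at once.

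\begin{definition}[Partition System]
Let $q\ge2$ divide $N$. An $(N,k,q)$-\textbf{partition system} consists of $k$ partitions of an $N$-element universe $X$, each into $q$ parts of equal size. Its sets are the $kq$ parts $S_{i,j}$, for $i\le k$ and $j\le q$, each of cost $1$.
\end{definition}

If two parts coincide, we keep both copies, which can only help the server. We write $\KL$ for relative entropy with natural logarithms, and take $0\ln0=0$.

\begin{lemma}\label{lem:system}
Let $s=\lceil3qL\rceil$, and suppose $q\ge2$ divides $N$ and $s\le kq\le N\le n$. There is an $(N,k,q)$-partition system with the following properties.
\begin{enumerate}
\item[\textup{(a)}] For any $s$ sets and any $s$ elements, one of the sets contains one of the elements.
\item[\textup{(b)}] Every nonempty $C\subseteq X$ satisfies
\[
\sum_{S\in\cS}|C\cap S|\ln\frac{q|C\cap S|}{|C|}\le2L|C|+2Lkq.
\]
\end{enumerate}
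\end{lemma}

\begin{proof}
Choose the partitions independently and uniformly. Fix $s$ elements and $s$ sets, of which $s_i$ belong to partition $i$. The labels of the elements in each partition form a sample without replacement. So the probability that none of the elements lies in any of the sets is at most
\[
\prod_i(1-s_i/q)^s\le e^{-s^2/q}\le(N+1)^{-3s}.
\]
There are at most $N^{2s}$ choices, so (a) fails with probability at most $1/(N+1)$.

For (b) we use the method of types \cite[Section 11.1]{cover2006}. Let $U$ be the uniform distribution on $q$ labels. A sequence of $t$ independent samples from $U$ has at most $(t+1)^q$ possible empirical distributions $\nu$. Each has probability between $(t+1)^{-q}e^{-t\KL(\nu\|U)}$ and $e^{-t\KL(\nu\|U)}$.

Fix $C$ and let $\nu_i(j)=|C\cap S_{i,j}|/|C|$. The left side of (b) equals $|C|\sum_i\KL(\nu_i\|U)$. A uniform partition is an independent uniform labeling conditioned on being balanced, and that event has probability at least $(N+1)^{-q}$. So any given value of $(\nu_1,\dots,\nu_k)$ has probability at most
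\[
(N+1)^{kq}\exp\Big(-|C|\sum_i\KL(\nu_i\|U)\Big).
\]
There are at most $(N+1)^{kq}$ values, so $C$ violates (b) with probability at most $(N+1)^{-2|C|}$. Summing over $C$ gives at most $\sum_{t\ge1}(N+1)^{-t}=1/N$. The two failure probabilities add up to less than $1$.\qed
\end{proof}

Fix such a system. The \textbf{outcome} of a request is either ``no purchase'' or the pair consisting of the purchased set and the message. The earlier purchases, the prices and the message rule divide $X$ into nonempty \textbf{cells} of elements with the same outcome. Let $\omega$ be the distribution of the outcome for a uniform element of $X$, and $\omega_S$ the distribution for a uniform element of $S$.

\begin{lemma}\label{lem:cells}
For any earlier purchases, prices and message rule, there are at most $2sB$ cells, and
\[
\frac1{kq}\sum_{S\in\cS}\KL(\omega_S\|\omega)\le\frac{2L}{k}+\frac{16q^2BL^2}{N}.
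\]
\end{lemma}

\begin{proof}
An uncovered element that lies in one of the first $s$ sets in price order buys one of them. This accounts for at most $sB$ outcomes. By Lemma~\ref{lem:system}(a), at most $s-1$ elements lie outside these sets. Counting ``no purchase'' as well, there are at most $sB+s\le2sB$ cells.

A cell $C$ has $\omega(C)=|C|/N$ and $\omega_S(C)=q|C\cap S|/N$. By Lemma~\ref{lem:system}(b),
\[
\frac1{kq}\sum_S\KL(\omega_S\|\omega)=\frac1{kN}\sum_C\sum_S|C\cap S|\ln\frac{q|C\cap S|}{|C|}\le\frac{2LN+2sB\cdot2Lkq}{kN}.
\]
The claim follows from $s\le4qL$.\qed
\end{proof}

Up to logarithms, the second term allows $q^2B/N$ information per request. Over $q$ requests this stays small as long as $q^3B$ is well below $N$, which explains the cube root.

\begin{lemma}\label{lem:randlower}
Suppose the system of Lemma~\ref{lem:system} has $k\ge256qL$ and $N\ge2048q^3BL^2$. Then every randomized $B$-message algorithm has ratio at least $q/4$ on it.
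\end{lemma}

\begin{proof}
Choose $S^*\in\cS$ uniformly and make $q$ independent uniform requests from $S^*$. Then $\Opt=1$. By Yao's principle, it suffices to show that a fixed deterministic algorithm makes at least $q/4$ purchases in expectation. Let $o_1,\dots,o_q$ be the outcomes and $J$ the number of purchases. The outcomes before request $t$ determine the cells that it faces.

Let $\mathbb P_1$ be the law of $(S^*,o_1,\dots,o_q)$. Let $\mathbb P_0$ be its law when the requests are instead independent uniform elements of $X$, independent of $S^*$. Each purchase covers $N/q$ elements, so
\[
\E_0J\ge\sum_{t=1}^q\Big(1-\frac{t-1}{q}\Big)\ge\frac q2.
\]
Let $I_t=\KL(\omega_{S^*}\|\omega)$, computed for the cells facing request $t$. This is a nonnegative function of $(S^*,o_1,\dots,o_{t-1})$. Under $\mathbb P_0$ the cells are independent of $S^*$. Lemma~\ref{lem:cells} and the assumptions on $k$ and $N$ therefore give $\E_0I_t\le1/(64q)$.

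Let $\Lambda_t$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $(S^*,o_1,\dots,o_t)$, so $\Lambda_0=1$. Cut the sequence of outcomes off just after the first $t$ with $\Lambda_t>2$, and let $A$ be the event that such a $t$ exists. Let $\widehat{\mathbb P}_1$ and $\widehat{\mathbb P}_0$ be the laws of $S^*$ together with the shortened sequence. Let $\chi_t$ be the indicator that $\Lambda_0,\dots,\Lambda_{t-1}\le2$. By the chain rule for relative entropy,
\[
\KL(\widehat{\mathbb P}_1\|\widehat{\mathbb P}_0)=\sum_{t=1}^q\E_1[\chi_tI_t]=\sum_{t=1}^q\E_0[\Lambda_{t-1}\chi_tI_t]\le2\sum_{t=1}^q\E_0I_t\le\frac1{32}.
\]
Pinsker's inequality bounds the total variation distance between these two laws by $\sqrt{\KL/2}\le1/8$.

The event $A$ is determined by the shortened data, and $\mathbb P_1(A)\ge2\mathbb P_0(A)$. Hence $\mathbb P_0(A)\le\mathbb P_1(A)-\mathbb P_0(A)\le1/8$. The variable $J\mathbf 1[A^c]$ is also determined by the shortened data and lies in $[0,q]$. Thus
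\[
\E_1J\ge\E_1\big[J\mathbf 1[A^c]\big]\ge\E_0\big[J\mathbf 1[A^c]\big]-\frac q8\ge\E_0J-\frac q4\ge\frac q4,
\]
as required.\qed
\end{proof}

Against a deterministic algorithm, the adversary can choose the outcomes first and the hidden set afterwards. A smaller universe then suffices.

\begin{lemma}\label{lem:detlower}
Suppose the system of Lemma~\ref{lem:system} has $k=s$ and $N\ge4s^2B$. Then every deterministic $B$-message algorithm has ratio at least $q/2$ on it.
\end{lemma}

\begin{proof}
Simulate $\lceil q/2\rceil$ purchases. Before each one, fewer than $q/2$ sets have been bought, so at least $N/2$ elements are uncovered. By Lemma~\ref{lem:cells}, some cell $C_t$ of uncovered elements has size at least $N/(4sB)\ge s$. Give the algorithm the outcome of that cell.

By Lemma~\ref{lem:system}(a), fewer than $s$ sets are disjoint from each $C_t$. There are $sq$ sets, so some set $S^*$ meets every $C_t$. Choose $\eta_t\in C_t\cap S^*$. On these requests the algorithm repeats the simulated run and pays $\lceil q/2\rceil$, while $\Opt=1$.\qed
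\end{proof}

\begin{proof}[of Theorems \ref{thm:rand}(b) and \ref{thm:det}(b)]
In each case we choose a value of $q$. If $q<2$, the claim holds because every competitive ratio is at least $1$, so assume $q\ge2$.

For Theorem~\ref{thm:rand}(b), let
\[
q=\lfloor W/(300L)\rfloor,\qquad k=\lceil256qL\rceil,\qquad N=q\lceil2048q^2BL^2\rceil.
\]
The frequency is $k\le W\le f$, and the number of sets is $kq\le W^2\le m$. Each set has size $N/q\le W^2B\le\Delta$, and the number of elements is $N\le W^3B\le n$. Also $s\le kq\le N$. Lemmas~\ref{lem:system} and~\ref{lem:randlower} give a ratio of at least $q/4=\Omega(W/\log n)$.

For Theorem~\ref{thm:det}(b), let
\[
q=\big\lfloor\sqrt{n/B}/(9L)\big\rfloor,\qquad k=s,\qquad N=q\lceil64qBL^2\rceil.
\]
Since $q\le s\le4qL$, we have $s\le kq\le4s^2B\le N\le65q^2BL^2\le n$. Lemmas~\ref{lem:system} and~\ref{lem:detlower} give a ratio of at least $q/2=\Omega(\sqrt{n/B}/\log n)$.\qed
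\end{proof}

\section{Conclusion and Further Work}
With polynomially many sets, hiding the clients raises the competitive ratio of set cover pricing from polylogarithmic to $\tilde\Theta(n^{1/3})$. An anonymous server needs both random prices and the record of purchases to reach this ratio. Without either one, the best ratio is $\tilde\Theta(\sqrt n)$.

Our bounds leave logarithmic gaps. It would be interesting to know whether the anonymous ratio is exactly $\Theta(n^{1/3})$ for polynomially many sets, and how it depends on $\log m$ when there are many more. We have also not determined the deterministic ratio jointly in $f$, $m$ and $B$.

Finally, \textsc{Project} relies on each client regarding a set as either usable or unusable. In facility location and scheduling, clients have graded preferences, and a purchase compares sums of prices and private costs. We do not know whether the noise in the prices can be used to estimate those costs in a similar way.

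\end{document}
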